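# Stochastic Approximation with Random Gains and Correlated Noise: A Necessary and Sufficient Condition on the Gain Paths

Claude

*Autonomous unpublished manuscript*

The algorithm $X_{n+1}=X_n+a_nh(X_n,\xi_n)$ is considered when the gains depend on the past, $0<a_n\le1$, $\sum a_n=\infty$ and $\sum a_n^2<\infty$. The function $h$ may be discontinuous and the Markov noise may be state dependent. Conditional expectations of $h$ are assumed to be equicontinuous and to converge uniformly to a mean field. Kushner's result for random gains requires $\sum|a_{n+1}-a_n|<\infty$. We determine all Borel conditions on the gain path which can replace this one in the averaging argument, for bounded iterates. A condition works for all such systems if and only if, for each $k$, the sequences satisfying it can be forecast $k$ steps ahead with an error which vanishes on unit intervals of interpolated time. If forecasting first fails at lag $k$, the worst asymptotic error in estimating the mean of a two state chain with small correlation $\rho$ has exact order $\rho^k$. Examples give explicit criteria in terms of linear filters and packing dimension. Finally, Kushner's gain conditions are shown to be insufficient for every stationary Markov noise which converges in total variation, but not essentially uniformly.

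## 1. INTRODUCTION

Kushner [1] proves w.p.1 convergence for the algorithm

$$X_{n+1}=X_n+a_nh(X_n,\xi_n),\qquad X_n\in R^r, \tag{1.1}$$

and for its projection onto a compact set $G$,

$$X_{n+1}=\pi_G[X_n+a_nh(X_n,\xi_n)], \tag{1.2}$$

with discontinuous $h$ and state dependent noise. A remark in Section 4 of [1] allows $a_n$ to be computed from $X_0,\dots,X_n$, provided that w.p.1

$$\sum a_n=\infty,\qquad \sum a_n^2<\infty, \tag{1.3}$$

$$\sum|a_{n+1}-a_n|<\infty. \tag{1.4}$$

Something besides (1.3) is needed. With correlated noise, the past iterates carry information about the next observation, and the gain can use it to favor observations of one sign. Our question is how far (1.4) can be weakened.

A condition on the gain path is a set $\mathcal A$ of sequences in $(0,1]$ satisfying (1.3). We allow any Borel set, and more generally any analytic set. To $\mathcal A$ we attach a number $\kappa(\mathcal A)\in\{1,2,\dots,\infty\}$, the first lag at which its members cannot be forecast. Its definition involves no probability.

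If $\kappa=\infty$, then under (A1)–(A3) below the noise averages out along bounded paths, however the gains are chosen from the past within $\mathcal A$. If $\kappa<\infty$, some gain rule obeying the condition fails w.p.1 in a scalar linear problem whose noise is a two state Markov chain. This one problem is therefore a test for all the others.

The standard theorems for Markov noise [3], and their extension to discontinuous dynamics in [5], use deterministic gains. The results for random gains known to us are sufficient conditions. They use (1.4), or slow variation as in [4], or monotonicity as in Kesten's rule [6]. We know of no earlier necessary and sufficient condition.

Several ideas come from other subjects. The closest analogue of our result is the Kamae–Weiss theorem on selections which preserve normal numbers [7], together with Rauzy's description of the deterministic sequences occurring there by prediction [8]. In that theory the selection is fixed and the "noise" is an arbitrary normal sequence. Here any single gain sequence is harmless, and the difficulty is adaptive choice from a class.

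The duality between forecasts and binary trees is due to Littlestone [9]. We use the real valued form of Attias et al. [10]. Bousquet et al. [11] proved an alternative involving infinite trees for prediction with finitely many mistakes. Lemma 3 is an alternative of that kind for errors which only vanish asymptotically. Its treatment of analytic sets follows the usual kernel argument; see [12, 13]. Lemma 2 adapts the weighted majority method [14].

Section 2 contains the convergence theorem and Section 3 the matching lower bound. Sections 4 and 5 compute $\kappa$ for two groups of examples. Section 6 shows that the uniformity assumed of the noise cannot be dropped. Throughout, the conclusion at issue is the averaging property behind the differential equation method. We do not extend the assertions of [1] on stability, or on convergence to the zero set of the derivative of a Liapunov function.

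## 2. FORECASTABLE GAINS

**Assumptions.** Let $\{\mathcal F_n\}$ be a filtration such that $X_n$, $a_n$ and $\xi_{n-1}$ are $\mathcal F_n$-measurable, and suppose that

$$P\{\xi_n\in\Gamma\mid\mathcal F_n\}=P(\xi_{n-1},\Gamma\mid X_n)$$

for a measurable transition function. Such gains are called *adapted*. Set

$$h_0=h,\qquad h_{m+1}(x,\xi)=\int h_m(x,\xi')\,P(\xi,d\xi'\mid x).$$

The following are assumed for each compact $Q\subset R^r$. For (1.2), only $Q=G$ is needed, and $X_0\in G$.

(A1) $h$ is measurable, and is bounded for $x\in Q$, uniformly in $\xi$.

(A2) For each $m\ge1$, the functions $h_m(\cdot,\xi)$ are equicontinuous on $Q$.

(A3) There is a function $\bar h$ such that
$$\theta_m(Q)=\sup_{x\in Q,\,\xi}|h_m(x,\xi)-\bar h(x)|\to0\quad\text{as }m\to\infty.$$

Thus $\bar h$ is continuous. As in [1], regularity is asked of conditional expectations and not of $h$. No rate is required in (A3). Put $\theta_\infty(Q)=0$.

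**Some definitions.** Let $\mathcal S$ be the set of sequences $a=(a_n)_{n\ge0}$ in $(0,1]$ which satisfy (1.3), with the product topology. For $a\in\mathcal S$, put

$$t_n=\sum_{i<n}a_i,\qquad I_l=\{n:\ l\le t_n<l+1\}.$$

Then $\sum_{n\in I_l}a_n\le2$. For each fixed integer $m$, we have $\sum_{n\in I_l}a_{n+m}\to1$ as $l\to\infty$, and $I_l+m$ is eventually contained in two consecutive intervals of the partition. For a sequence $b=(b_n)$, define

$$\|b\|_a=\limsup_{l\to\infty}\sum_{n\in I_l}|b_n|,\qquad [b]_a=\limsup_{l\to\infty}\max_{J\subset I_l}\Big|\sum_{n\in J}b_n\Big|,$$

where $J$ runs over intervals of integers. Call $b$ *negligible* if $[b]_a=0$. The terms of a convergent series are negligible.

A *forecast at lag* $k\ge1$ is a sequence $p$ of real functions $p_n(a_0,\dots,a_{n-k})$, $n\ge k$. No measurability is required. Truncating $p_n$ to $[0,1]$ does not increase its error. A set $\mathcal A\subset\mathcal S$ is *forecastable at lag* $k$ if there is one such forecast with

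$$\|a-p\|_a=0\quad\text{for every }a\in\mathcal A. \tag{2.1}$$

Let $\kappa(\mathcal A)$ be the least $k\ge1$ for which this fails, and let $\kappa(\mathcal A)=\infty$ if it never fails.

Recall that a nonempty set is analytic if it is a continuous image of $\mathbb N^{\mathbb N}$. Borel sets are analytic, and analytic sets are measurable for the completion of every Borel probability measure [12].

Let $X^0(\cdot)$ be the piecewise linear function with $X^0(t_n)=X_n$, constant for $t\le0$, and put $X^n(t)=X^0(t_n+t)$.

**Theorem 1.** *Assume (A1)–(A3). Let $\mathcal A\subset\mathcal S$ be analytic, put $\kappa=\kappa(\mathcal A)$, and let the gains be adapted with $a\in\mathcal A$ w.p.1. For either (1.1) or (1.2), w.p.1 on the event that all $X_n$ lie in the compact set $Q$,*

$$\big[\,a_n\big(h(X_n,\xi_n)-\bar h(X_n)\big)\,\big]_a\le\theta_\kappa(Q). \tag{2.2}$$

*In particular, let $\kappa=\infty$ and use (1.1). Then w.p.1 on $\{\sup_n|X_n|<\infty\}$, the sequence $\{X^n(\cdot)\}$ is equicontinuous and each of its limits is a bounded solution of $\dot x=\bar h(x)$ on $(-\infty,\infty)$.*

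We use three standard facts [15, 16].

* For adapted $Z_i\in[0,1]$, the series $\sum Z_i$ and $\sum E[Z_i\mid\mathcal G_{i-1}]$ converge on the same event, w.p.1.
* A square integrable martingale converges w.p.1 where the sum of its conditional variances is finite.
* If $Y_i,\beta_i\ge0$ are adapted, $E[Y_i\mid\mathcal G_{i-1}]\le Y_{i-1}+\beta_{i-1}$, and $\sum\beta_i<\infty$ w.p.1, then $Y_i$ has a finite limit w.p.1.

The main step is the following lemma, in which the gain is chosen after the martingale difference that it multiplies.

**Lemma 1.** *Let $\mathcal A$ and the gains be as in Theorem 1. Let the $D_n$ be uniformly bounded and $\mathcal F_{n+1}$-measurable, with $E[D_n\mid\mathcal F_n]=0$. If $0\le k<\kappa(\mathcal A)$, then $(a_nD_{n-k})$ is negligible w.p.1.*

**Proof.** For $k=0$, the martingale $\sum a_nD_n$ converges. Let $k\ge1$, and let $p$ satisfy (2.1), with values in $[0,1]$. We may take $D_n$ real with $|D_n|\le1$. It suffices to treat the indices $n_i=j+ik$ in one residue class. Put

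$$s_i=(a_0,\dots,a_{n_i}),\qquad y_i=a_{n_i},\qquad d_i=D_{n_{i-1}}.$$

Then $s_i$ and $d_i$ are $\mathcal F_{n_i}$-measurable, and $E[d_i\mid\mathcal F_{n_{i-1}}]=0$. The forecast $q_i=p_{n_i}$ is a function of $s_{i-1}$.

*Part 1. Reduction to coin tossing.* Using auxiliary independent uniform variables, choose signs $\epsilon_i$ whose conditional means, given the original process, are $d_i$. Since $\sum y_i^2<\infty$, the series $\sum y_i(\epsilon_i-d_i)$ converges w.p.1. So it is enough to show that the terms $y_i\epsilon_i$, placed at the indices $n_i$, are negligible. This is a Borel property of $(a,\epsilon)$.

Given $s_{i-1},\epsilon_1,\dots,\epsilon_{i-1}$, the sign $\epsilon_i$ is fair. Generate $s_0,\epsilon_1,s_1,\epsilon_2,\dots$ successively from their conditional laws. This realizes their joint law with independent fair signs and

$$s_i=F_i(\epsilon_1,\dots,\epsilon_i,U_0,\dots,U_i),$$

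where the $F_i$ are Borel and the $U_i$ are independent uniform variables, independent of the signs.

The law of $a$ is carried by a Borel subset of $\mathcal A$. By Fubini's theorem, we may therefore fix the $U_i$ and assume that $a\in\mathcal A$ for almost all sign sequences. Now $y_i$ is a function of $\epsilon_1,\dots,\epsilon_i$, and $q_i$ is a function of $\epsilon_1,\dots,\epsilon_{i-1}$. In particular, $q_i$ is measurable.

*Part 2. A Liapunov inequality.* Define

$$u_i=y_i\epsilon_i-2|y_i-q_i|,\qquad Y_0=0,\qquad Y_i=(Y_{i-1}+u_i)^+.$$

We claim that

$$Y_i^2\le Y_{i-1}^2+2Y_{i-1}q_i\,I\{4q_i\le Y_{i-1}\}\,\epsilon_i+81y_i^2. \tag{2.3}$$

Write $Y=Y_{i-1}$, drop the subscript from $y_i,q_i,u_i,\epsilon_i$, and put $e=|y-q|$.

Suppose that $4q>Y$. If $y\le q/2$, then $u\le0$ and $Y_i\le Y$. If $y>q/2$, then $Y<8y$ and $Y_i\le9y$. In both cases (2.3) holds.

Suppose that $4q\le Y$. We have $u\le q\epsilon-e$ and $e^2\le y^2+qe$. Hence

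$$u^2\le2y^2+8e^2\le10y^2+2Ye,$$

and $Y_i^2\le(Y+u)^2\le Y^2+2Yq\epsilon+10y^2$. This proves (2.3).

The middle term on the right of (2.3) has conditional mean zero. The conditional means of the $y_i^2$ are summable w.p.1. Thus $Y_i$ has a finite limit. Since $u_i\le Y_i-Y_{i-1}$,

$$\sum_{i=i_1+1}^{i_2}y_i\epsilon_i\le Y_{i_2}-Y_{i_1}+2\sum_{i=i_1+1}^{i_2}|y_i-q_i|.$$

By (2.1), the right side tends to zero as $l\to\infty$, uniformly over ranges for which the $n_i$ lie in $I_l$. The same argument applies to $-\epsilon_i$. Q.E.D.

**Proof of Theorem 1.** Fix a finite $k$ with $1\le k\le\kappa$, and define

$$D^m_n=[h_m(X_n,\xi_n)-h_{m+1}(X_n,\xi_{n-1})]\,I\{X_n\in Q\}.$$

For each $m$, these are bounded martingale differences as in Lemma 1. If the path stays in $Q$, then

$$h(X_n,\xi_n)-\bar h(X_n)=\sum_{m=0}^{k-1}D^m_{n-m}+R_n,$$

where

$$R_n=\sum_{m=1}^{k-1}[h_m(X_{n-m+1},\xi_{n-m})-h_m(X_{n-m},\xi_{n-m})]+h_k(X_{n-k+1},\xi_{n-k})-\bar h(X_n).$$

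For both algorithms, $|X_{n+1}-X_n|\le2a_n|h(X_n,\xi_n)|\to0$. Thus (A2) and the continuity of $\bar h$ give $\limsup|R_n|\le\theta_k(Q)$. By Lemma 1, each sequence $(a_nD^m_{n-m})$, $m<k$, is negligible. The left side of (2.2) is therefore at most $\theta_k(Q)$. Take $k=\kappa$, or let $k\to\infty$.

For the last assertion, let $Q$ run through a sequence of balls. Equicontinuity follows from (A1). By (2.2), each limit satisfies $x(t)-x(s)=\int_s^t\bar h(x(u))\,du$. Q.E.D.

**Remark.** When $\kappa=\infty$, (2.2) is the noise condition of Kushner and Clark [2], on which their theorems for both (1.1) and (1.2) are based.

## 3. THE LOWER BOUND

**The test problem.** Let $0<\rho<1$. Let $\{\xi_n\}$ be the stationary Markov chain on $\{-1,1\}$ with $E[\xi_n\mid\mathcal F_n]=\rho\xi_{n-1}$. Its mean, which is zero, is estimated by

$$X_{n+1}=X_n+a_n(\xi_n-X_n),\qquad X_0=0. \tag{3.1}$$

Here $|X_n|\le1$, and (A1)–(A3) hold with $\bar h(x)=-x$ and $\theta_m=\rho^m$.

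**Theorem 2.** *Let $\mathcal A\subset\mathcal S$ be analytic, with $\kappa(\mathcal A)=k<\infty$. There are $c>0$ and a rule $a_n=a_n(X_0,\dots,X_n)$ for (3.1), all of whose paths lie in $\mathcal A$, such that for every $\rho\in(0,c]$,*

$$\limsup_n|X_n|\ge c\rho^k\quad\text{w.p.1}. \tag{3.2}$$

*Conversely, for every $\rho\in(0,1)$ and all adapted gains with $a\in\mathcal A$ w.p.1, we have $\limsup_n|X_n|\le\rho^k$ w.p.1.*

Theorems 1 and 2 together give the characterization.

**Corollary.** *For analytic $\mathcal A\subset\mathcal S$, the following are equivalent.*

(i) *$\kappa(\mathcal A)=\infty$.*

(ii) *For every system satisfying (A1)–(A3), and all adapted gains with $a\in\mathcal A$ w.p.1, the left side of (2.2) is zero w.p.1 on the event that the iterates are bounded.*

(iii) *In (3.1), $X_n\to0$ w.p.1 for every $\rho\in(0,1)$ and every rule $a_n(X_0,\dots,X_n)$ whose paths lie in $\mathcal A$.*

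**Notation for the proof.** Fix a lag $k$ and a residue $j\in\{0,\dots,k-1\}$. A *position* is a finite sequence $s=(a_0,\dots,a_{j+ik})$, $i\ge0$, with entries in $(0,1]$. Write $y(s)$ for its last entry. Its *level* $\lambda(s)$ is the integer part of the sum of its entries. A *successor* of $s$ extends it by $k$ entries. Let $[s]$ be the set of members of $\mathcal S$ which begin with $s$.

A *guess* is any function $q$ from positions to $[0,1]$. If $a\in\mathcal S$ has positions $s_0,s_1,\dots$, put

$$L(q,a)=\limsup_{l\to\infty}\sum_{i:\ \lambda(s_i)=l}|y(s_{i+1})-q(s_i)|.$$

The gains guessed at level $l$ are those with indices $n\equiv j\pmod k$ in $I_l+k-1$. Hence $\mathcal A$ is forecastable at lag $k$ if and only if, for each residue $j$, some guess has $L(q,\cdot)=0$ on $\mathcal A$. Also, any forecast $p$ yields guesses with $L(q,a)\le2\|a-p\|_a$.

**Lemma 2.** *Given guesses $q_1,q_2,\dots$, there is a guess $q$ such that $L(q,a)\le2\inf_mL(q_m,a)$ for all $a\in\mathcal S$. Consequently, $\mathcal A$ is forecastable at lag $k$ if there is a countable family of lag $k$ forecasts for which $\inf_p\|a-p\|_a=0$ for each $a\in\mathcal A$.*

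**Proof.** The construction restarts at each level. At $s_i$, let $M$ be the least integer power of $2$ which is at least $y(s_{i'})$ for all $i'\le i$ of the same level. Divide the level into periods of constant $M$. Define the truncated errors

$$\ell_i^m=|y(s_{i+1})\wedge M-q_m(s_i)\wedge M|\in[0,M].$$

Give $q_m$ the weight $2^{-m}\exp(-M^{-1}\sum_{i'}\ell^m_{i'})$, where the sum is over the earlier steps of the current period. Let $q(s_i)$ be the weighted average of the $q_m(s_i)\wedge M$, and let $\bar\ell_i$ be the weighted average of the $\ell_i^m$. Then

$$|y(s_{i+1})-q(s_i)|\le\bar\ell_i+(y(s_{i+1})-M)^+.$$

Since $e^{-u}\le1-u/2$ on $[0,1]$, step $i$ multiplies the total weight by at most $\exp(-\bar\ell_i/2M)$. The total starts at one and always dominates the weight of $q_m$. Thus, over a period,

$$\sum\bar\ell_i\le2\sum\ell_i^m+2mM.$$

Let $y^*$ be the largest of the numbers $y(s_i)$, $y(s_{i+1})$ with $\lambda(s_i)=l$. The distinct values of $M$ at this level sum to at most $4y^*$. The terms $(y(s_{i+1})-M)^+$ are bounded by the increments of a running maximum, so they sum to at most $y^*$. The error of $q$ over the level is therefore at most twice that of $q_m$, plus $(8m+1)y^*$. Finally, $y^*\to0$ as $l\to\infty$. Q.E.D.

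**Lemma 3.** *Let $\mathcal A\subset\mathcal S$ be analytic, and suppose that no guess has $L(q,\cdot)=0$ on $\mathcal A$. Then there are $\delta\in(0,1]$ and positions $s(\sigma)$, indexed by the finite strings $\sigma$ of signs, with the following properties.*

(a) *$s(\emptyset)$ has length $j+1$. Both $s(\sigma+)$ and $s(\sigma-)$ are successors of $s(\sigma)$, and*
$$g(\sigma)=y(s(\sigma+))-y(s(\sigma-))\ge0.$$

(b) *For every infinite sign sequence, with initial strings $\sigma_i$, the positions $s(\sigma_i)$ are those of a member of $\mathcal A$, and*

$$\sum_{i:\ \lambda(s(\sigma_i))=l}g(\sigma_i)>\delta\quad\text{for infinitely many }l. \tag{3.3}$$

**Proof.** *Part 1. Finite trees.* Let $\mathcal B\subset\mathcal S$ be nonempty, and let $T$ be the set of positions of its members. A *plan* at $s\in T$ is a finite binary tree labelled by elements of $T$, with root $s$. Each internal node must have level $\lambda(s)$, and its two children must be successors of it, possibly equal.

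The *gap* at an internal node is the absolute difference of the last entries of its children. The *yield* of the plan is the minimum, over paths from the root to a leaf, of the sum of the gaps. Let $v(s)$ be the supremum of the yields. By always following the child with the larger last entry, we see that $0\le v(s)\le2$.

For a successor $s'\in T$ of $s$, put $v^*(s')=v(s')$ if $\lambda(s')=\lambda(s)$, and $v^*(s')=0$ otherwise. Joining two plans at a new root gives

$$|y(s')-y(s'')|+\min\{v^*(s'),v^*(s'')\}\le v(s)$$

for any two such successors. Taking $s'=s''$ shows that $v^*(s')\le v(s)$. The closed intervals with centers $y(s')$ and radii $v(s)-v^*(s')$ therefore intersect pairwise. They have a common point $q(s)$, which may be taken in $[0,1]$. Thus

$$|y(s')-q(s)|\le v(s)-v^*(s').$$

Put $q=0$ off $T$. Along any $a\in\mathcal B$ these inequalities telescope, and the error of $q$ over a level is at most the value of $v$ at the first position of that level. Consequently, for each $\delta>0$,

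$$\text{either }L(q,\cdot)\le\delta\text{ on }\mathcal B,\text{ or }T\text{ contains arbitrarily long }s\text{ with }v(s)>\delta. \tag{3.4}$$

*Part 2. Removal of the forecastable part.* Call a set $\mathcal B$ *small* if there are countably many guesses such that each $a\in\mathcal B$ has $L(q,a)\le\delta$ for one of them. If $\mathcal A$ were small for each $\delta=1,1/2,1/3,\dots$, Lemma 2 would give a guess with $L=0$ on $\mathcal A$. Fix $\delta\le1$ for which $\mathcal A$ is not small.

Subsets and countable unions of small sets are small. So is any union $\bigcup_s\mathcal B_s$ of small sets $\mathcal B_s\subset[s]$, where $s$ runs over positions of one fixed length, although this union may be uncountable. Indeed, define the $m$th guess on the extensions of $s$ to be the $m$th guess for $\mathcal B_s$.

Write $\mathcal A=\varphi(\mathbb N^{\mathbb N})$ with $\varphi$ continuous. For a finite word $\tau$ of integers, let $N_\tau$ be the set of its infinite extensions, and put

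$$\mathcal A(s,\tau)=[s]\cap\varphi(N_\tau).$$

Call the pair $(s,\tau)$ *large* if this set is not small. There are only countably many words and lengths. Hence the union $\mathcal Z$ of all the small sets $\mathcal A(s,\tau)$ is small.

If $\varphi(\omega)\notin\mathcal Z$, then every pair consisting of a position of $\varphi(\omega)$ and an initial word of $\omega$ is large. Since $\mathcal A\ne\mathcal Z$, there is a large pair whose position has length $j+1$. Take that position as $s(\emptyset)$.

*Part 3. The infinite tree.* The construction proceeds in stages, each starting from a large pair $(s,\tau)$. The set $\mathcal B=\mathcal A(s,\tau)\setminus\mathcal Z$ is not small. By (3.4), it has a position $s'$, strictly extending $s$, at which there is a plan of yield greater than $\delta$.

Go from $s$ to $s'$ regardless of the signs. Then follow the plan, assigning the sign $+$ to the child with the larger last entry and breaking ties arbitrarily. Any leaf $s''$ is a position of some $\varphi(\omega)\notin\mathcal Z$ with $\omega\in N_\tau$. Let $\tau''$ be the initial word of $\omega$ which is one letter longer than $\tau$. The pair $(s'',\tau'')$ is large, and the next stage starts from it.

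This defines all the $s(\sigma)$, and (a) holds. Along an infinite sign sequence we obtain increasing large pairs $(s^{(m)},\tau^{(m)})$, which determine sequences $a$ and $\omega$. Choose $\omega_m\in N_{\tau^{(m)}}$ with $\varphi(\omega_m)\in[s^{(m)}]$. Then $\omega_m\to\omega$ and $\varphi(\omega_m)\to a$, so $a=\varphi(\omega)\in\mathcal A$.

Each stage contributes gaps with sum greater than $\delta$ within one level. Since $a\in\mathcal S$, each level contains only finitely many of its positions. This gives (3.3). Q.E.D.

**Proof of Theorem 2.** Put $e_n=\xi_n-\rho\xi_{n-1}$. These are bounded martingale differences, and

$$\xi_n=\sum_{m=0}^{k-1}\rho^me_{n-m}+\rho^k\xi_{n-k}. \tag{3.5}$$

By Lemma 1, $(a_ne_{n-m})$ is negligible for $m<k$, for any adapted gains in $\mathcal A$. Hence each limit of $\{X^n(\cdot)\}$ is a bounded Lipschitz function with $|\dot x+x|\le\rho^k$ a.e. on $(-\infty,\infty)$. Such a function satisfies $|x(0)|\le\rho^k$, which proves the upper bound.

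For the lower bound, choose a residue $j$ to which Lemma 3 applies. Use the observations $\xi_j,\xi_{j+k},\xi_{j+2k},\dots$ as the signs, so that

$$(a_0,\dots,a_{j+ik})=s(\xi_j,\xi_{j+k},\dots,\xi_{j+(i-1)k}).$$

Every gain path is in $\mathcal A$, and $a_n$ depends only on $\xi_0,\dots,\xi_{n-1}$. Since $\xi_m=X_m+(X_{m+1}-X_m)/a_m$, induction shows that $a_n$ is a function of $X_0,\dots,X_n$. This function does not involve $\rho$. Take $\mathcal F_n=\sigma(\xi_m,\ m<n)$, put $c=\delta/16$, and let $\rho\le c$.

For large $n$, let $n'$ be the largest integer less than $n$ with $n'\equiv j\pmod k$. Then $n-k\le n'<n$, and

$$a_n=b_n+c_n\xi_{n'},$$

where $b_n,c_n$ are $\mathcal F_{n-k}$-measurable. Both possible values of $a_n$ are positive, so $|c_n|\le b_n$. By the Markov property,

$$E[a_ne_{n-k}\mid\mathcal F_{n-k}]=c_n\rho^{\,n'-n+k}(1-\rho^2),\qquad E[a_n\mid\mathcal F_{n-k}]\ge b_n/2.$$

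If $n\equiv j$, then $n'=n-k$ and $2c_n$ is the gap $g(\sigma)$ at the position preceding $(a_0,\dots,a_n)$. Call this gap $g_n$. If $n\not\equiv j$, put $g_n=0$; in that case the first expectation is at least $-\rho b_n$. With $Z_n=a_n(e_{n-k}+2\rho)$, both cases give

$$E[Z_n\mid\mathcal F_{n-k}]\ge\tfrac38g_n. \tag{3.6}$$

The variable $Z_n$ is $\mathcal F_n$-measurable, and $|Z_n|\le3a_n$. Along each residue class, $\sum(Z_n-E[Z_n\mid\mathcal F_{n-k}])$ is thus a martingale with summable conditional variances, and it converges w.p.1. Moreover,

$$a_n\xi_{n-k}=Z_n+\rho a_n(\xi_{n-k-1}-2)\ge Z_n-3\rho a_n.$$

Let $J_l=I_l+k-1$. Combining the last inequality with (3.3), (3.5) and (3.6), we get, w.p.1,

$$\limsup_l\sum_{n\in J_l}a_n\xi_n\ge\rho^k\big(\tfrac38\delta-3\rho\big)\ge3c\rho^k.$$

On the other hand, $a_n\xi_n=X_{n+1}-X_n+a_nX_n$, and $\sum_{J_l}a_n\to1$. So the left side is at most $3\limsup|X_n|$. This proves (3.2). Q.E.D.

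## 4. CONDITIONS ON THE VARIATION OF THE GAINS

Condition (1.4) applies a difference operator to the gains and then sums absolute values. The difference operator can be replaced by any nonzero filter with mild decay. The filter may be two sided, and may be chosen after the whole path is known. The absolute value cannot be weakened.

Put $a_n=0$ for $n<0$, and write $(w*a)_n=\sum_mw_ma_{n-m}$. Let $\mathcal W$ be the space of real sequences $(w_m)_{m\in\mathbb Z}$ with $\sum(1+|m|)^{1/2}|w_m|<\infty$.

**Theorem 3.** (a) *The set of $a\in\mathcal S$ such that $\|w*a\|_a=0$ for some nonzero $w\in\mathcal W$ is analytic and has $\kappa=\infty$.*

(b) *Let $\Phi:[0,1]\to[0,\infty)$ be nondecreasing, with $\Phi(0)=0$. The set of $a\in\mathcal S$ with $\sum\Phi(|a_{n+1}-a_n|)<\infty$ has $\kappa=\infty$ if $\liminf_{t\downarrow0}\Phi(t)/t>0$, and $\kappa=1$ otherwise.*

Part (a) includes (1.4), monotone gains, and gains with $a_{n+1}/a_n\to1$. It also includes summable differences of any order, and $\sum_n|a_{n+m}-a_n|<\infty$ for some period $m$ depending on the path.

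**Proof.** (a) The set is the projection of a Borel subset of $\mathcal S\times\mathcal W$, and so is analytic. By the Schwarz inequality,

$$\sum_{n\in I_l}a_{n-m}\le2+|m|^{1/2}\Big(\sum_na_n^2\Big)^{1/2}.$$

The left side tends to one for fixed $m$. Dominated convergence gives

$$\|u*a\|_a\le\sum_m|u_m|,\qquad u\in\mathcal W. \tag{4.1}$$

Fix $k$ and $w\ne0$, and let $\delta_m$ denote the unit sequences. We claim that the translates of $w$, together with the $\delta_m$ for $m\ge k$, span a dense subspace of $\ell^1(\mathbb Z)$. Let $z\in\ell^\infty$ annihilate this subspace. Then $z_m=0$ for $m\ge k$.

Choose an open arc on which $\hat w(t)=\sum w_me^{imt}$ does not vanish. Let $\psi(t)=\sum\psi_me^{imt}$ be smooth and supported sufficiently near zero. For $\alpha$ in some smaller arc, $\psi(\cdot-\alpha)$ is supported in the first arc. By the local form of Wiener's lemma [17], $\psi(\cdot-\alpha)/\hat w$ has an absolutely convergent Fourier series. Hence $(\psi_me^{-im\alpha})$ is an $\ell^1$ combination of translates of $w$, and

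$$\sum_{m<k}z_m\psi_me^{-im\alpha}=0$$

on the smaller arc. A function which is analytic in the disc, continuous on its closure and zero on a boundary arc vanishes identically. Thus $z_m\psi_m=0$ for all $m$. For any given $m$ we can arrange that $\psi_m\ne0$. So $z=0$, and the claim follows from the Hahn–Banach theorem.

Given $\eta>0$, we can therefore write

$$\delta_0=f+v*w+u,$$

where $v$ has finite support, $f$ has rational entries and finite support in $\{m\ge k\}$, and $\sum|u_m|<\eta$. Necessarily $u\in\mathcal W$. If $\|w*a\|_a=0$, then $\|v*w*a\|_a=0$, and (4.1) gives $\|a-f*a\|_a<\eta$. The maps $a\mapsto f*a$ form a countable family of forecasts at lag $k$. Lemma 2 completes the proof of (a).

(b) If the lower limit is positive, the condition implies (1.4), and (a) applies. Otherwise, choose decreasing numbers $\eta_m\le2^{-m}$ with $\Phi(\eta_m)\le2^{-m}\eta_m$. Form a sequence from consecutive blocks, the $m$th consisting of $\lceil1/\eta_m\rceil$ gains, each equal to $\eta_m/2$ or $\eta_m$. Every such sequence lies in $\mathcal S$ and has $\sum\Phi(|a_{n+1}-a_n|)\le\sum2^{1-m}$.

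Given a forecast at lag one, choose each gain in turn to be the value farther from the forecast. The error over each block is then at least $1/4$. A block meets at most three of the $I_l$, so (2.1) fails. Q.E.D.

## 5. GAINS OF ORDER $1/n$

Let $a_n=b_n/(2n+2)$, with $1\le b_n\le2$. Each $I_l$ meets a bounded number of the intervals $[2^m,2^{m+1})$, and conversely. So $\|a-p\|_a$ is comparable, with absolute constants, to

$$\limsup_m2^{-m}\sum_{2^m\le n<2^{m+1}}|b_n-(2n+2)p_n|. \tag{5.1}$$

When $b_n$ takes two values, the criterion becomes geometric. For $E\subset\{1,2\}^{\mathbb N}$, let $N_n(E)$ be the number of initial words of length $n$ of its members. The packing dimension of $E$ is [18]

$$\dim_PE=\inf\Big\{\sup_i\limsup_n\frac{\log_2N_n(E_i)}n:\ E\subset\bigcup_{i=1}^\infty E_i\Big\}.$$

**Theorem 4.** *Let $E\subset\{1,2\}^{\mathbb N}$ be a nonempty Borel set, and let $\mathcal A=\{(b_n/(2n+2)):b\in E\}$. Then $\kappa(\mathcal A)=\infty$ if $\dim_PE=0$, and $\kappa(\mathcal A)=1$ otherwise.*

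The relation between packing dimension and prediction is known [19]. We give the short argument, including the delay.

**Proof.** Let $\dim_PE=0$ and $\eta>0$. Cover $E$ by sets $E_i$, each having $N_n(E_i)\le2^{\eta n}$ for large $n$. For $2^m\le n<2^{m+1}$, forecast $b_n$ by a majority vote among the initial words of $E_i$ of length $2^{m+1}$ which agree with $b_0,\dots,b_{n-k}$.

Along each residue class mod $k$, a mistake at least halves the number of voters. For $b\in E_i$ and large $m$, there are therefore at most $k\eta2^{m+1}$ mistakes in this range, and (5.1) is at most $2k\eta$. Let $\eta$ run through a null sequence, and apply Lemma 2.

Conversely, suppose that $\mathcal A$ is forecastable at lag one. Round $(2n+2)p_n$ to the nearer of $1$ and $2$. By (5.1), the mistakes have density zero for each $b\in E$. Fix $\eta<1/2$, and let $E_i$ consist of those $b\in E$ with at most $\eta n$ mistakes before time $n$, for every $n\ge i$. These sets cover $E$. An initial word is determined by the locations of the mistakes. Hence $N_n(E_i)\le2^{H(\eta)n}$ for $n\ge i$, where $H$ is the binary entropy function. Let $\eta\to0$. Q.E.D.

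**Example 1. The direction of time matters.** Let $\Lambda(y)=1-|2y-1|$, and let $a_n=(1+y_n)/(2n+2)$ with $y_n\in[0,1]$.

The condition $|y_{n+1}-\Lambda(y_n)|\to0$ has $\kappa=\infty$, since $\Lambda^k(y_{n-k})$ forecasts $y_n$. Theorem 1 then gives averaging, although $y_n$ may oscillate chaotically.

The reversed condition $y_n=\Lambda(y_{n+1})$, for all $n$, has $\kappa=1$. Here $y_{n+1}$ may be $y_n/2$ or $1-y_n/2$, and one of these is at distance at least $(1-y_n)/2$ from any forecast. If $y_n>3/4$, then $y_{n+1}\le5/8$. So an error of at least $1/8$ can be forced in one of every two consecutive steps.

**Example 2. Every exponent occurs in Theorem 2.** For $k\ge2$, let $\mathcal A$ consist of the sequences

$$a_n=\frac{b_n+4^{-n-1}b_{n+k-1}}{3n+3},\qquad b\in\{1,2\}^{\mathbb N}.$$

The gain $a_{n-k+1}$ reveals $b_n$, so $\mathcal A$ is forecastable at lag $k-1$. But $a_0,\dots,a_{n-k}$ depend only on $b_0,\dots,b_{n-1}$. Against a forecast at lag $k$, each $b_n$ can thus be chosen in turn to make the error at least $(1/2-o(1))/(3n+3)$. Hence $\kappa(\mathcal A)=k$. No fixed lag suffices in the Corollary.

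## 6. NOISE WHICH IS NOT UNIFORMLY ERGODIC

Let $\{\xi_n\}$ be a stationary Markov chain on a Polish space, not depending on the iterates, with transition function $P$ and invariant law $\pi$. For bounded Borel $f$ with $\int f\,d\pi=0$, consider

$$X_{n+1}=X_n+a_n(f(\xi_n)-X_n),\qquad X_0=0. \tag{6.1}$$

With deterministic gains, the usual theory needs only geometric ergodicity [3, 5]. With random gains, the uniformity in (A3) cannot be dispensed with, even under (1.4). Put

$$d_n(\xi)=\sup_\Gamma|P^n(\xi,\Gamma)-\pi(\Gamma)|.$$

**Theorem 5.** *Suppose that $d_n\to0$ $\pi$-a.e. The following are equivalent.*

(i) *$\operatorname{ess\,sup}_\pi d_n\to0$.*

(ii) *In (6.1), $X_n\to0$ w.p.1 for every such $f$ and every rule $a_n(X_0,\dots,X_n)\in(0,1]$ which satisfies (1.3) and (1.4) w.p.1.*

*If (i) fails, $f$ and the rule can be chosen so that $\limsup X_n\le-1/4$ w.p.1.*

For instance, (i) fails for a stationary Gaussian first order autoregression with nonzero coefficient.

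**Proof.** Assume (i). The set where $d_n\le\operatorname{ess\,sup}d_n$ for all $n$ has full measure. Since $\pi$ is invariant, it contains an absorbing set of full measure. On that set (A1)–(A3) hold, and Theorems 1 and 3 give (ii).

Now suppose that (i) fails.

*Part 1. Long excursions can be foreseen.* By Egorov's theorem, there is a set $C$ with $\pi(C)>1/2$ and $\sup_Cd_n\to0$. Let $T=\min\{n\ge1:\xi_n\in C\}$. We claim that, for each $m$, the set

$$B_m=\{\xi:\ P_\xi\{T\le2^m\}<2^{-m}\}$$

has positive measure.

Suppose not. Put $\beta=2^{-m}$, and choose $n>2^m$ with $\sup_Cd_{n-2^m}\le\beta/4$. Recall that $d_n$ is nonincreasing in $n$. For $0\le g\le1$, the Markov property at $T$ gives

$$P^ng\ge\beta\int g\,d\pi-\beta/4\quad\pi\text{-a.e.},$$

and the same holds for $1-g$. Thus $P^n$ contracts the essential oscillation of bounded functions by the factor $1-\beta/2$. Iterating, and applying the result to the indicators of a countable generating algebra, gives (i). This contradiction proves the claim.

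*Part 2. The gain rule.* Let $\iota$ be a Borel injection of the state space into $[0,1]$. Let $f$ be $I_C+\iota/4$ minus its mean. Then $f\le-1/4$ off $C$. Also $f$ is one to one, so $X_0,\dots,X_n$ and the earlier gains determine $\xi_0,\dots,\xi_{n-1}$.

The rule works in stages $m=1,2,\dots$. In stage $m$, use $a_n=2^{-n}$ until an observation falls in $B_m$. Then use the gain $2^{-m}$ for the next $2^m$ steps, and pass to the next stage. The chain is ergodic, so every stage ends w.p.1.

The run of constant gain in stage $m$ contributes $1$ to $\sum a_n$ and $2^{-m}$ to $\sum a_n^2$. The total variation of the gains is at most $2\sum2^{-n}+2\sum2^{-m}$. Thus (1.3) and (1.4) hold.

By the strong Markov property and the Borel–Cantelli lemma, only finitely many of these runs contain an observation in $C$. Hence, w.p.1, for all large $n$,

$$X_{n+1}+\tfrac14\le(1-a_n)\big(X_n+\tfrac14\big)+2^{1-n}.$$

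Since $\sum a_n=\infty$, it follows that $\limsup X_n\le-1/4$. Q.E.D.
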